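# The price of prioritization: simultaneous chain matching in multi-color colocalization analysis

Claude

*Autonomous unpublished manuscript*

**Chain-based colocalization methods such as MultiMatch group the particles of $k$ color channels into disjoint chains. A network flow maximizes the number of chains across any one window of two or more consecutive channels. Different windows compete for particles, however, and the user has to rank them. We determine the worst-case loss when one matching must serve a whole family of windows. The best possible factor is exactly the length of the longest window that lies strictly inside another, sharing neither endpoint. If there is no such window, all maxima can be attained together. Otherwise it is NP-complete to decide whether they can. For all windows of $k\ge3$ channels the factor is $k-2$. Fractional transport plans reduce it to a value between $\frac12\log_2k$ and $\ln k+\ln\ln k+O(1)$. Among families totally ordered by inclusion, the worst fractional factor is $\frac12\log_2k+O(\log\log k)$, and for every family we determine the fractional factor up to a universal multiplicative constant. The upper bounds hold for arbitrary distance matrices, and the lower bounds for Euclidean distances in the plane.**

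In object-based colocalization analysis, a multi-color image is reduced to one list of particles per channel. If the stained loci follow each other along a molecule, the structures of interest are chains. A chain has one particle in each of several consecutive channels, with neighbors at distance at most $t$.

Naas et al.[1] introduced MultiMatch to detect such chains by unbalanced multi-marginal optimal transport. Its Mode I extracts as many chains of one type as possible, removes their particles, and continues with the next type. Its Mode II matches neighboring channels separately and joins the resulting pairs. The authors observe that the output of Mode I depends on the chosen order and that Mode II can miss long chains.

This raises the question of whether such a choice is necessary at all. Can one matching be optimal for all chain types at once? If not, how much must be lost?

The closest earlier results concern partially ordered sets. Greene and Kleitman[2] found chain partitions that are optimal for two consecutive length criteria, and Chappell[3] constructed posets in which no nontrivial, non-consecutive pair of these criteria can be met together. Cáceres et al.[4] analyze greedy approximations for related covering problems. These criteria count elements and do not record where a chain begins and ends. For ranked posets, it is classical that separate optimal chain systems for intervals of ranks need not combine into one decomposition[5,6]. Simultaneous approximation has also been studied for weighted matchings of different sizes[7]. We know of no earlier result that quantifies the loss across intervals of layers.

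Here we determine this loss exactly, for every family of intervals. We then show that fractional transport plans, which give no advantage for a single chain type, reduce the loss from linear to logarithmic in the number of colors. The proofs build on Pym's linkage theorem[8,9] and on randomly shifted weight classes, as used for weighted matchings by Epstein et al.[10]

## Results

### Coverage of channel windows

A *window* is an interval $I=[i,j]$ of channels. A chain *covers* $I$ if it has a particle in every channel of $I$. The *coverage* $c(I)$ of a matching is the number of its chains that cover $I$. For three colors and detected abundances $\boldsymbol w$, for example,

$$c(AB)=w_{AB}+w_{ABC}.$$

Thus an AB connection still counts when it is extended to a triplet. Coverages determine abundances by inclusion–exclusion.

Let $r(I)$ be the largest coverage attainable when only $I$ matters. This is the number of chains that Mode I finds if $I$ has first priority. The *price* of a family $\mathcal F$ of windows is the smallest factor $D$ such that every image has one matching with

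$$c(I)\ge r(I)/D\qquad\text{for all }I\in\mathcal F .$$

One-channel windows are excluded from $\mathcal F$, since unused particles can always be reported as singlets.

### Three colors need no prioritization

We say that $[i,j]$ lies *strictly inside* $[i',j']$ if $i'<i$ and $j<j'$. This is the only source of conflict. If $\mathcal F$ contains no such pair, one efficiently computable matching attains all maxima (Proposition 2 in the "Methods" section).

In particular, every three-color image has a matching with as many triplets as Mode I and as many AB and BC connections as Mode II. Its abundances are

$$w_{ABC}=r(ABC),\qquad w_{AB}=r(AB)-r(ABC),\qquad w_{BC}=r(BC)-r(ABC).$$

They depend neither on an order nor on the breaking of ties.

With four colors, six particles suffice for a conflict. Take $t=1$ and place, on a line, an A particle at $0$, B particles at $0$ and $2$, C particles at $-1$ and $1$, and a D particle at $1$. Then $r(ABCD)=1$ and $r(BC)=2$. The only quadruple uses one particle from each of the two disjoint BC pairs. Mode I, started with ABCD, reports a quadruple and two singlets. Mode II reports two triplets.

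### Exact price of a single matching

Call a window of $\mathcal F$ *inner* if it lies strictly inside another window of $\mathcal F$, and *outer* otherwise. We construct, in polynomial time, a matching that is optimal for every outer window and loses at most the factor $|I|$ on every inner window $I$. A planar example shows that the price is exactly the length of the longest inner window (Theorem 5).

For all windows of $k\ge3$ channels, the price is therefore $k-2$. Mode I comes close: if longer windows are processed first, it loses at most the factor $k-1$ (Proposition 6). Mode II has no finite guarantee, as the six-particle example shows.

An individual image may be free of conflict even when inner windows are present. Recognizing this is NP-complete for every fixed family with an inner window, already for BC and ABCD in the plane (Theorem 10).

### Fractional transport plans have a logarithmic price

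A transport plan may divide the unit mass of a particle among several chains. In the six-particle example, give weight $2/3$ to the output of Mode I and $1/3$ to that of Mode II. Every window then receives at least two thirds of its maximum.

Theorem 9 shows that this gain becomes exponential as $k$ grows. For the family of all windows, the prices are as follows.

| Channels | Matchings | Transport plans |
|---|---|---|
| $3$ | $1$ | $1$ |
| $4$ | $2$ | $3/2$ |
| $5$ | $3$ | $5/3$ |
| $k\to\infty$ | $k-2$ | between $\frac12\log_2k$ and $\ln k+\ln\ln k+O(1)$ |

For families totally ordered by inclusion, such as a core complex with its successive extensions, the leading term $\frac12\log_2k$ is sharp. For an arbitrary family, the fractional price is of order $1+h$. Here $h$ is the largest integer for which the family contains $h+1$ strictly nested windows, each with at least $2^h$ channels.

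## Discussion

The need for a prioritization order has a precise cause: one structure of interest extends another at both ends. Overlap and one-sided extension are harmless. The difference between the two modes of MultiMatch can therefore be removed for three colors, whereas from four colors on no algorithm removes it on every image.

The results also give fractional plans a role. For one chain type, the transport problem has an integer optimum[1]. For all types together, integrality changes the worst-case loss from order $\log k$ to $k-2$. All our fractional upper bounds are achieved by averages of ordinary matchings, so they can be read as guarantees on the expected coverages of a random matching.

Limitations: The bounds concern the worst case, and sparse images may have much smaller losses. They compare chain counts and do not assert that the counted chains are biologically real. Our matchings need not minimize the sum of distances. The logarithmic upper bound is an existence statement and improves on $k-2$ only for sufficiently large $k$. For the family of all windows, we do not determine the coefficient of $\ln k$ beyond the bounds $1/(2\ln2)\approx0.72$ and $1$.

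## Methods

### Chains, matchings and prices

**Definition 1.** (Chains). An *image* consists of finite particle sets $X^{(1)},\dots,X^{(k)}$ with $k\ge2$, distances $\mathbf d$ and a threshold $t$. Particles of different channels are distinct even if their positions coincide. Particles $x\in X^{(l)}$ and $y\in X^{(l+1)}$ are *linked* if $\mathbf d(x,y)\le t$.

A *window* is an integer interval $I=[i,j]\subseteq[1,k]$, of length $|I|=j-i+1\ge1$. A *chain* with *span* $[i,j]$ is a sequence $(x_i,\dots,x_j)$ with $x_l\in X^{(l)}$ in which consecutive particles are linked. It *covers* every window contained in its span.

**Definition 2.** (Matchings and plans). A *matching* is a set of pairwise disjoint chains of arbitrary spans. A *plan* assigns a mass $\pi_P\ge0$ to every chain $P$, such that $\sum_{P\ni x}\pi_P\le1$ for every particle $x$. Matchings are thus the plans with masses in $\{0,1\}$. We set

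$$c_\pi(I)=\sum_{P\text{ covers }I}\pi_P,\qquad r(I)=\max_{M\text{ matching}}c_M(I).$$

A matching $M$ is *optimal for* $I$ if $c_M(I)=r(I)$.

Truncating chains shows that $r(I)$ is the maximal number of disjoint chains with span exactly $I$. Such a system can be computed by a network flow[1].

**Definition 3.** (Prices). A *family* $\mathcal F$ is a nonempty set of windows of length at least two. A plan *serves $\mathcal F$ within the factor* $\rho\ge1$ if $c_\pi(I)\ge r(I)/\rho$ for all $I\in\mathcal F$. The price $D(\mathcal F)$ is the smallest factor that can be achieved by a matching on every image. The price $R(\mathcal F)$ is defined in the same way with plans.

We write $I\Subset J$ if $I$ lies strictly inside $J$, and call such a pair *strictly nested*. Let $L(\mathcal F)$ be the largest length of an inner window of $\mathcal F$, with $L(\mathcal F)=1$ if there is none. The family of all windows of length at least two is denoted by $\mathcal F_k$.

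The upper bounds below use no property of $\mathbf d$, and the lower bounds use Euclidean distances in $\mathbb R^2$. All statements about prices therefore hold for either class of images.

### Windows without strict nesting

The first lemma is a form of Pym's linkage theorem[8,9]. We include the known proof by stable matchings; see Fleiner[11] for this connection.

**Lemma 1.** Let $M$ and $M'$ be matchings such that every chain of $M$ starts no later and ends no later than every chain of $M'$. Then one can compute in polynomial time a matching $M''$ with

$$c_{M''}(J)\ge\max\{c_M(J),c_{M'}(J)\}\qquad\text{for all windows }J.$$

**Proof.** Form a bipartite multigraph with vertex classes $M$ and $M'$. It has one edge between $P\in M$ and $Q\in M'$ for each particle they share. A chain of $M$ prefers its edges in earlier channels, and a chain of $M'$ prefers those in later channels.

Deferred acceptance[12], with proposals made along edges, yields a stable set $E$ of edges. That is, no two edges of $E$ share an endpoint, and every other edge has an endpoint that strictly prefers an incident edge of $E$.

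For each $x\in E$ joining $P$ and $Q$, replace these two chains by the chain that follows $P$ up to $x$ and $Q$ afterwards. Keep all other chains. By stability, each shared particle outside $E$ has been cut from at least one of its two chains. The result $M''$ is therefore a matching.

By assumption, the span of a spliced chain contains the spans of both original chains. Distinct chains of $M$ give distinct chains of $M''$, and the same holds for $M'$. This proves the inequality. □

**Proposition 2.** If a set of windows contains no strictly nested pair, then one can compute in polynomial time a matching that is optimal for all of them.

**Proof.** Sort the windows $I_s=[i_s,j_s]$ lexicographically. Since there is no strictly nested pair, both $i_s$ and $j_s$ are nondecreasing.

Let $M_0$ be empty. Suppose that $M_s$ is optimal for $I_1,\dots,I_s$ and that its chains start no later than $i_s$ and end no later than $j_s$. Apply Lemma 1 to $M_s$ and a maximum system of disjoint chains with span $I_{s+1}$. The resulting matching has the same properties for $s+1$. □

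### Conflicting windows in the plane

All lower bounds on prices come from one construction.

**Lemma 3.** Let $I_0\Subset\dots\Subset I_h$ be windows. Let $1=m_0,m_1,\dots,m_h=m$ be positive integers, each dividing the next, with $m\le|I_0|$. Put $m_{-1}=0$. There is a planar image in which $r(I_s)=m/m_s$ for all $s$, and in which every plan satisfies

$$\sum_{s=0}^h(m_s-m_{s-1})\,c_\pi(I_s)\le m. \tag{1}$$

**Proof.** Write $I_s=[i_s,j_s]$. For $a=1,\dots,m$ define

$$p_a=i_0+a-1,\qquad \lambda(a)=\max\{s:m_s\mid a-1\},\qquad \mu(a)=\max\{s:m_s\mid a\},$$

where $s$ ranges over $0,\dots,h$. *Track* $a$ has one particle in each channel $l\in[i_{\lambda(a)},j_{\mu(a)}]$, at the position

$$\bigl(a,\;(-1)^a\,|l-p_a|\bigr).$$

Let $v_a$ be its particle in channel $p_a\in I_0$, and take $t=1.2$.

Consecutive particles of a track have distance $1$ and are linked. Tracks whose indices differ by at least two have distance at least $2$. Neighboring tracks lie on opposite sides of the horizontal axis, so their particles have distance at least $\sqrt2$ unless both are on the axis. Hence the only links between tracks are those from $v_a$ to $v_{a+1}$.

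Consider a chain covering $I_s$. Suppose it is on track $a$ in channel $i_s$ and on track $a'$ in channel $j_s$. Then $a\le a'$, and the chain contains $v_a,\dots,v_{a'}$. Strict nesting forces $\lambda(a)\ge s$ and $\mu(a')\ge s$. Thus $m_s$ divides $a'-a+1$, and the chain contains at least $m_s$ of the particles $v_1,\dots,v_m$. In particular, $r(I_s)\le m/m_s$.

For the reverse inequality, divide the tracks into consecutive groups of size $m_s$. In a group $a,\dots,a'$, follow track $a$ from channel $i_s$ to $v_a$, continue along the axis to $v_{a'}$, and follow track $a'$ to channel $j_s$. This gives $m/m_s$ disjoint chains.

Finally, let $I_s$ be the largest of the given windows that a chain $P$ covers. Then $P$ contributes $m_s\pi_P$ to the left side of (1). That side is therefore at most $\sum_a\sum_{P\ni v_a}\pi_P\le m$. □

Moving each particle by less than $0.1$ changes no link, so the example does not depend on coincident positions.

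### Price of matchings

The next lemma increases the coverage of a window at the expense of windows strictly inside it only.

**Lemma 4.** Let $M$ be a matching. Let $Q$ be a chain with span $I$ that is disjoint from all chains of $M$ covering $I$. Then one can compute in polynomial time a matching $M'$ with $c_{M'}(I)=c_M(I)+1$ and with $c_{M'}(J)\ge c_M(J)$ for every window $J$ that does not lie strictly inside $I$.

**Proof.** Write $I=[i,j]$. Call a chain of $M$ that meets $Q$ *left* if it starts in a channel $\le i$, and *right* if it ends in a channel $\ge j$. By assumption no chain is both. All other chains that meet $Q$ have spans strictly inside $I$.

Let $u$ be the last particle of $Q$ on a left chain, and call that chain $P$. If there is none, let $u$ be the first particle of $Q$. Let $v$ be the first particle of $Q$, at or after $u$, on a right chain, and call that chain $P'$. If there is none, let $v$ be the last particle of $Q$.

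Form a chain $Q^*$ by following $P$ up to $u$, then $Q$ from $u$ to $v$, and then $P'$. Omit the first or last part if $P$ or $P'$ does not exist. The span of $Q^*$ contains $I$ and the spans of $P$ and $P'$.

Obtain $M'$ by deleting all chains that meet $Q^*$ and inserting $Q^*$. By the choice of $u$ and $v$, the deleted chains are $P$, $P'$ and chains with spans strictly inside $I$. None of them covers $I$, so the coverage of $I$ grows by one.

Suppose $J$ does not lie strictly inside $I$. Among the deleted chains, only $P$ and $P'$ can cover $J$. They cannot both do so, because $P$ ends before $j$ and $P'$ starts after $i$. If one of them covers $J$, then so does $Q^*$. □

**Theorem 5.** Let $\mathcal F$ be a family.

*Part 1:* For every image one can compute in polynomial time a matching $M$ such that $c_M(I)=r(I)$ for all outer windows of $\mathcal F$ and $c_M(I)\ge r(I)/|I|$ for all inner windows of $\mathcal F$.

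*Part 2:* $D(\mathcal F)=L(\mathcal F)$. In particular, $D(\mathcal F_k)=k-2$ for $k\ge3$.

**Proof.** *Part 1:* The outer windows contain no strictly nested pair. Start with the matching that Proposition 2 provides for them.

Process the inner windows in order of nonincreasing length. For each such window $I$, apply Lemma 4 as long as a suitable chain $Q$ exists. One graph search finds $Q$, and there are at most $r(I)$ applications.

When the process for $I$ stops, every chain with span $I$ meets one of the $c_M(I)$ chains covering $I$. These have $|I|\,c_M(I)$ particles in the channels of $I$. Consequently,

$$r(I)\le|I|\,c_M(I). \tag{2}$$

Neither an outer window nor a previously processed window lies strictly inside the current one. Their coverages therefore never decrease.

*Part 2:* Put $L=L(\mathcal F)$. Part 1 gives $D(\mathcal F)\le L$, which settles the case $L=1$. If $L\ge2$, choose $I_0\Subset I_1$ in $\mathcal F$ with $|I_0|=L$. Lemma 3 with $h=1$ and $m=L$ gives an image with

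$$r(I_0)=L,\qquad r(I_1)=1,\qquad c_\pi(I_0)+(L-1)\,c_\pi(I_1)\le L. \tag{3}$$

A matching that achieves a finite factor has $c_M(I_1)\ge1$, and hence $c_M(I_0)\le1$. Thus $D(\mathcal F)\ge L$.

The family $\mathcal F_3$ has no inner window. For $k\ge4$, the longest inner window of $\mathcal F_k$ is $[2,k-1]$. □

For comparison, we consider Mode I. For each window in turn, it selects a maximum number of disjoint chains with that span among the unused particles. Singlets are selected last.

**Proposition 6.** If Mode I processes all windows, each before its proper subwindows, then its output satisfies (2) for every window. It thus serves $\mathcal F_k$ within the factor $k-1$.

**Proof.** Suppose that a chain $Q$ with span $I$ avoids all selected chains covering $I$. Consider the first stage at which a selected chain $P$ meets $Q$, and let $J$ be the span of $P$. Then $I\not\subseteq J$.

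Since $P$ and $Q$ share a particle, their union contains a chain with span $I\cup J$. This window was processed before $J$. All particles of $P\cup Q$ were still unused after that earlier stage, which contradicts its maximality.

No such $Q$ exists, and (2) follows as before. The window $[1,k]$ is processed first and suffers no loss, and all other windows have length at most $k-1$. □

### Price of transport plans

We first describe the abundances that a matching would have if it were optimal for every window. Set $r=0$ for intervals that leave $[1,k]$, and define

$$b([i,j])=r([i,j])-r([i-1,j])-r([i,j+1])+r([i-1,j+1]).$$

Telescoping gives

$$r(I)=\sum_{J\supseteq I}b(J). \tag{4}$$

This is the inversion that defines persistence diagrams[13], and $b$ is a layered counterpart of the path invariants studied by Gansner[14]. We use only (4). Although $b$ need not be the abundance vector of any matching, its total over an upward closed set of windows can always be reached.

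**Lemma 7.** Let $\mathcal U$ be a set of windows such that $J\in\mathcal U$ and $J\subseteq J'$ imply $J'\in\mathcal U$. Then there are at least $\sum_{J\in\mathcal U}b(J)$ disjoint chains with spans in $\mathcal U$.

**Proof.** Assume that $\mathcal U$ is nonempty. List its minimal windows as $I_1,\dots,I_q$, with both endpoints increasing. Let $H_s$ be the smallest window containing $I_s$ and $I_{s+1}$. For any window $J$, the indices $s$ with $I_s\subseteq J$ are consecutive. Hence

$$\mathbf 1[J\in\mathcal U]=\sum_{s=1}^q\mathbf 1[I_s\subseteq J]-\sum_{s=1}^{q-1}\mathbf 1[H_s\subseteq J]. \tag{5}$$

By Proposition 2, some matching $M$ is optimal for $I_1,\dots,I_q$. Summing (5) over its chains shows that the number of those with span in $\mathcal U$ is

$$\sum_s r(I_s)-\sum_s c_M(H_s)\;\ge\;\sum_s r(I_s)-\sum_s r(H_s)=\sum_{J\in\mathcal U}b(J).$$

The last equality follows from (4) and (5). □

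Now fix an image and weights $\omega_I\ge0$ for $I\in\mathcal F$. Give each window $J$ the value

$$f(J)=\sum_{I\in\mathcal F,\ I\subseteq J}\omega_I,$$

and let $f(P)$ be the value of the span of a chain $P$. We compare

$$V=\max_M\sum_{I\in\mathcal F}\omega_Ic_M(I)=\max_M\sum_{P\in M}f(P)\qquad\text{and}\qquad S=\sum_{I\in\mathcal F}\omega_Ir(I).$$

For $\tau>0$ put $N(\tau)=\sum_{J:f(J)\ge\tau}b(J)$. By (4),

$$S=\sum_Jb(J)f(J)=\int_0^\infty N(\tau)\,d\tau. \tag{6}$$

Further, define

$$g(\tau)=\max\Bigl\{\sum_{P\in M}\min\{f(P),2\tau\}\;:\;M\text{ a matching with }f(P)\ge\tau\text{ for all }P\in M\Bigr\}.$$

This function is piecewise linear, is $O(\tau)$ near zero and vanishes for large $\tau$. The next lemma combines matchings from widely separated values of $\tau$, using the random shift of ref. 10.

**Lemma 8.** For every $K>2k+1$,

$$V\ge\Bigl(1-\frac{2k}{K-1}\Bigr)\frac1{\ln K}\int_0^\infty g(\tau)\,\frac{d\tau}\tau .$$

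**Proof.** Fix $u\in[0,1)$ and an integer $s_0$. For integers $s\ge s_0$, put $\tau_s=K^{s+u}$ and choose a matching $M_s$ that attains $g(\tau_s)$. Only finitely many of these matchings are nonempty.

Keep a chain of $M_s$ if it meets no chain of any $M_{s'}$ with $s'>s$. The kept chains form a matching. A chain of $M_{s'}$ has at most $k$ particles, so it removes at most $k$ chains from $M_s$. Each removed chain contributes at most $2\tau_s$ to $g(\tau_s)$.

We have $\sum_{s<s'}\tau_s\le\tau_{s'}/(K-1)$ and $\tau_{s'}|M_{s'}|\le g(\tau_{s'})$. Therefore

$$V\ge\sum_{s\ge s_0}g(\tau_s)-\sum_{s'\ge s_0}|M_{s'}|\,\frac{2k\,\tau_{s'}}{K-1}\ge\Bigl(1-\frac{2k}{K-1}\Bigr)\sum_{s\ge s_0}g(\tau_s).$$

Let $s_0\to-\infty$ and integrate over $u$. The claim follows from

$$\int_0^1\sum_{s\in\mathbb Z}g(K^{s+u})\,du=\frac1{\ln K}\int_0^\infty g(\tau)\,\frac{d\tau}\tau.\qquad\square$$

To state the bounds, put

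$$\Lambda_k=\Bigl(1+\frac1{\ln k}\Bigr)\ln\bigl(1+2k+2k\ln k\bigr)=\ln k+\ln\ln k+O(1).$$

Let $h(\mathcal F)$ be the largest $h\ge0$ such that $\mathcal F$ contains windows $I_0\Subset\dots\Subset I_h$ with $|I_0|\ge2^h$.

**Theorem 9.** The following bounds hold, and all upper bounds are achieved by convex combinations of matchings.

*Part 1:* For $k\ge4$,
$$\tfrac12\log_2k\le R(\mathcal F_k)\le\Lambda_k.$$

*Part 2:* For $k\ge4$, the maximum of $R(\mathcal F)$ over families $\mathcal F\subseteq\mathcal F_k$ that are totally ordered by inclusion lies between
$$\tfrac12\log_2k\qquad\text{and}\qquad\frac{\Lambda_k}{2\ln2}=\tfrac12\log_2k+O(\log\log k).$$

*Part 3:* For every family,
$$1+\tfrac12h(\mathcal F)\le R(\mathcal F)\le4h(\mathcal F)+13.$$

*Part 4:* If $\mathcal F$ contains no three windows $I_0\Subset I_1\Subset I_2$, then
$$R(\mathcal F)=2-\frac1{L(\mathcal F)}.$$
In particular, $R(\mathcal F_4)=3/2$ and $R(\mathcal F_5)=5/3$.

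**Proof.** *Lower bounds in Parts 1–3:* Given $I_0\Subset\dots\Subset I_h$ with $|I_0|\ge2^h$, apply Lemma 3 with $m_s=2^s$. If a plan serves these windows within the factor $\rho$, then (1) gives

$$m\ge\frac1\rho\Bigl(m+\sum_{s=1}^h2^{s-1}\frac m{2^s}\Bigr)=\frac m\rho\Bigl(1+\frac h2\Bigr).$$

This proves the lower bound in Part 3.

For $k\ge4$, take the largest $h$ with $2^h+2h\le k$. Then $h\ge1$, and such a sequence of windows fits into $[1,k]$. By maximality, $k<2^{h+1}+2(h+1)\le2^{h+2}$, so $1+h/2>\frac12\log_2k$. The sequence is totally ordered by inclusion, which gives the lower bounds in Parts 1 and 2.

*Upper bound in Part 1:* By the minimax theorem, some convex combination of matchings serves $\mathcal F$ within the factor $\rho$ provided that $V\ge S/\rho$ for all nonnegative weights.

The set $\{J:f(J)\ge\tau\}$ is upward closed, so Lemma 7 gives $g(\tau)\ge\tau N(\tau)$. By (6) and Lemma 8,

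$$V\ge\Bigl(1-\frac{2k}{K-1}\Bigr)\frac S{\ln K}. \tag{7}$$

The choice $K=1+2k(1+\ln k)$ yields $V\ge S/\Lambda_k$.

*Upper bound in Part 2:* We show the stronger estimate

$$g(\tau)\ge2\int_\tau^{2\tau}N(\sigma)\,d\sigma. \tag{8}$$

Let $\Omega=\sum_I\omega_I$. For $\tau>\Omega$ both sides vanish. For $\tau\le\Omega$, let $I(\tau)$ be the smallest window of $\mathcal F$ with value at least $\tau$. As $\mathcal F$ is totally ordered, a window $J$ has $f(J)\ge\tau$ exactly when it contains $I(\tau)$. Thus $N(\tau)=r(I(\tau))$ by (4).

Write $I(\tau)=[i,j]$ and consider its one-sided extensions

$$\{[i',j]:1\le i'\le i\}\;\cup\;\{[i,j']:j\le j'\le k\}.$$

They contain no strictly nested pair. Take a matching that is optimal for all of them, and let $M$ consist of its $N(\tau)$ chains that cover $[i,j]$.

Let $\tau<\sigma\le\Omega$ and $I(\sigma)=[i',j']$. Exactly $r([i',j])\ge N(\sigma)$ chains of $M$ reach channel $i'$, and exactly $r([i,j'])\ge N(\sigma)$ reach channel $j'$. At least $2N(\sigma)-N(\tau)$ chains do both, and these have value at least $\sigma$. For $\sigma>\Omega$ this lower bound holds trivially. Hence

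$$g(\tau)\ge\int_0^{2\tau}\bigl|\{P\in M:f(P)\ge\sigma\}\bigr|\,d\sigma\ge\tau N(\tau)+\int_\tau^{2\tau}\bigl(2N(\sigma)-N(\tau)\bigr)\,d\sigma,$$

which is (8). Changing the order of integration gives

$$\int_0^\infty g(\tau)\,\frac{d\tau}\tau\ge2\int_0^\infty N(\sigma)\int_{\sigma/2}^\sigma\frac{d\tau}\tau\,d\sigma=(2\ln2)\,S.$$

Lemma 8, with the same $K$ as before, yields $V\ge(2\ln2)\,S/\Lambda_k$.

*Upper bound in Part 3:* Factors add under unions of families. Indeed, if plans $\pi_1,\dots,\pi_q$ serve $q$ families within the factors $\rho_1,\dots,\rho_q$, then $\sum_a\rho_a\pi_a/\sum_a\rho_a$ serves the union within the factor $\sum_a\rho_a$.

Put $h=h(\mathcal F)$ and $\ell=2^{h+1}$. Call a window of $\mathcal F$ *long* if its length is at least $\ell$. By the definition of $h$, a strictly nested sequence of long windows has at most $h+1$ members. Group the long windows by the size of the longest such sequence ending in them. This gives at most $h+1$ groups without strictly nested pairs. Each is served within the factor $1$ by Proposition 2.

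For the remaining windows, take two partitions of the channels into consecutive blocks of length $2\ell$, offset by $\ell$ and truncated to $[1,k]$. Every remaining window lies in a block of one of the partitions. Within a block, (7) applies with $2\ell$ in place of $k$. With $K=8\ell+1$ it gives the factor $2\ln(8\ell+1)$. Different blocks of one partition share no particles, so they can be served simultaneously.

Since $8\ell+1\le17\cdot2^h$, we obtain

$$R(\mathcal F)\le h+1+4\ln(17\cdot2^h)\le4h+13.$$

*Part 4:* Put $L=L(\mathcal F)$. The case $L=1$ is Proposition 2, so let $L\ge2$. In the image (3), a plan with factor $\rho$ satisfies $(2L-1)/\rho\le L$. This is the lower bound.

For the upper bound, let $M_1$ be the matching of Theorem 5. By assumption the inner windows contain no strictly nested pair, so some matching $M_2$ is optimal for all of them. Mix $M_1$ and $M_2$ with weights $p=L/(2L-1)$ and $1-p$. Every outer window receives at least the fraction $p$ of its maximum. Every inner window receives at least the fraction $p/L+1-p=p$. □

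### Deciding whether a conflict occurs

We use two known results. First, satisfiability is NP-complete for formulas with a planar variable–clause incidence graph, at most three literals per clause and at most three occurrences per variable[15,16]. Second, a planar graph of maximum degree at most four has a crossing-free orthogonal drawing on a grid of polynomial size, computable in polynomial time[17].

**Theorem 10.** Fix $k$ and a family $\mathcal F$ with an inner window. Given an image with rational coordinates in the Euclidean plane and $t=1$, it is NP-complete to decide whether one matching is optimal for all windows of $\mathcal F$.

**Proof.** The problem is in NP because the numbers $r(I)$ can be computed by network flows. For hardness, take a formula as above. We may assume that no clause contains a variable twice. Draw the incidence graph orthogonally and scale the drawing by $100$.

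*Polygons.* Shorten every edge by $30$ at its clause end. For each variable, take all points within maximum-norm distance $10$ of its shortened edges. If an edge arrives at a clause point $z$ from the east, add the rectangle $z+[0.6,20]\times[0.6,10]$ to the region of its variable. For the other directions, rotate this rectangle about $z$ accordingly. We call the corner of the rectangle nearest to $z$ the *port* of this occurrence of the variable.

Each region is bounded by a simple axis-parallel polygon. Its sides have length at least $9$, and non-consecutive sides are at least $9$ apart. Different polygons are at least $1.2$ apart.

*Sites.* Divide each side of length $\ell$ into $2\lceil\ell/2\rceil$ equal steps, and call the division points, including the corners, *sites*. The step lengths lie in $(0.8,1]$. Since $0.8\sqrt2>1$, two distinct sites are within distance $1$ exactly when they are consecutive on a polygon. The sites within distance $1$ of a clause point are exactly its ports.

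Label the sites of each polygon alternately B and C, with B at every corner. Each polygon is now an even cycle with two perfect matchings, which we identify with the two truth values of its variable. At each port, mark the neighboring C site that is matched to the port when the corresponding literal is true. The other neighbor of the port is unmarked, and different ports have different marked sites.

*Particles.* Choose $[i,j]\Subset[i',j']$ in $\mathcal F$. Then $1<i<j<k$. Place one particle

- at every clause point in each of the channels $1,\dots,i-1$,
- at every B site in each of the channels $i,\dots,j-1$,
- at every C site in channel $j$,
- at every marked site in each of the channels $j+1,\dots,k$.

Links from channel $i-1$ to $i$ join clause points to their ports. Links from channel $j-1$ to $j$ are the edges of the cycles. All other links join particles at the same position.

Let $q$ be the number of clauses and $n$ the number of B sites. Perfect matchings of the cycles show that $r([i,j])=n$. Sending each clause through one of its ports to the marked neighbor shows that $r([i',j'])=q$.

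*Equivalence.* Suppose a matching is optimal for both windows. Its $n$ chains covering $[i,j]$ induce a perfect matching on every cycle, and thus a truth assignment. Its $q$ chains covering $[i',j']$ connect every clause to a port that is matched to its marked neighbor. Every clause is therefore satisfied.

Conversely, take a satisfying assignment and the corresponding $n$ chains with span $[i,j]$. Extend every chain that ends at a marked site to channel $k$. For each clause, choose a true literal and extend the chain at its port backwards through the clause point to channel $1$.

Every window that starts before $i$ is now covered by $q$ chains. Every other window that ends after $j$ is covered by one chain per marked site. All remaining windows are covered by $n$ chains. In each case the coverage equals the number of particles in one channel of the window. The matching is therefore optimal for every window. □
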